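\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\SC}{\mathrm{SC}}
\newcommand{\cdist}{\mathrm{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{A short proof of the deformation bounds\\ for sliced Cram\'er metrics}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Leeb's theorem on the stability of sliced Cram\'er metrics under geometric deformations. Sorting the mass of a function by the direction in which it moves bounds the difference of the distribution functions on each slice by a sum of two convolutions. All three inequalities of the theorem, with their original constants, then follow from Young's inequality. The argument also shows that for non-negative functions the constant $2^{(p-1)/p}$ can be replaced by $1$, which is optimal.
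\end{abstract}

\section{Introduction}

The $p$-Cram\'er distance between two functions on the line is the $L^p$ distance between their indefinite integrals. For probability densities it is the $1$-Wasserstein distance when $p=1$ and the Kolmogorov distance when $p=\infty$. Averaging it over one-dimensional projections gives the sliced $p$-Cram\'er distance between functions on $\RR^d$.

The main theorem of Leeb's paper \cite[Theorem 3.1]{leeb2025sliced} controls how far a function can move in this metric when its domain is deformed. We give a simpler proof of that theorem in its full generality: for signed functions, all $1\le p\le\infty$, and every distribution of slicing directions.

\subsection{Geometric deformations}

Suppose that a deformation moves no point farther than $\varepsilon$. Leeb's theorem bounds the distance between $f$ and its push-forward by $2^{(p-1)/p}\varepsilon$ times a mixed norm of $f$, and also by $\varepsilon^{1/p}\|f\|_{L^1}$. It includes finer versions in which the displacement is averaged over directions.

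The proof in \cite{leeb2025sliced} starts from a dual formula for the Cram\'er distance in terms of absolutely continuous test functions. It maximizes the increment of a test function over each fiber of the projection, and estimates the resulting function from two integral bounds on a kernel, treating $p=1$, $1<p<\infty$ and $p=\infty$ in turn. The $L^1$ bound takes a further argument. Earlier, increasing deformations of an interval were handled in \cite[Theorem 4.1]{leeb2021metrics} by duality and Schur's test. More recently, \cite[Proposition 4.4]{leeb2026scale} proved a related estimate for Gaussian smoothing. That proof avoids duality, but it too maximizes over fibers and applies Schur's test.

\subsection{Reduction to convolutions}

We estimate the indefinite integrals directly. Their difference at $t$ is the mass that crosses $t$ to the right, minus the mass that crosses $t$ to the left. The former starts in $[t-\varepsilon,t]$ and the latter in $[t,t+\varepsilon]$. Each is therefore bounded by the convolution of the corresponding part of the mass with the indicator of an interval of length $\varepsilon$. Young's inequality gives the linear bound when the $L^1$ norm is placed on the indicator, and the $\varepsilon^{1/p}$ bound when it is placed on the mass. No test functions, suprema over fibers, or kernel estimates are needed.

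The ingredients are classical. For random variables, the crossing identity reads
\[
\Prob\{X\le t\}-\Prob\{Y\le t\}=\Prob\{X\le t<Y\}-\Prob\{Y\le t<X\},
\]
and these crossing events underlie the computation of the $1$-Wasserstein distance on the line \cite{vallender}. Estimating an error by the mass of a short adjacent interval is a standard step in bounding the Kolmogorov distance; see, for instance, \cite{gaunt}. The observation that a point crossing $t$ starts within $\varepsilon$ of $t$ is also used in \cite{leeb2025sliced}. Our contribution is to separate the right-moving and left-moving mass \emph{before} projecting, so that Young's inequality yields the whole theorem with no loss in the constants. We have not seen this proof, or the resulting improvement for non-negative functions, in the literature.

\subsection{Notation and conventions}

Functions are real-valued, and members of $L^p(A)$ are extended by zero outside $A$. We write $\one_E$ for the indicator of $E$, and $\eta$ for a probability measure on the unit sphere $\Sph^{d-1}$. When $p=\infty$, we read $1/p$ as $0$, $(p-1)/p$ as $1$, and an average $(\int(\cdot)^p\,d\eta)^{1/p}$ as the supremum over the sphere. We set $0^0=1$ and $0\cdot\infty=0$.

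\subsubsection{Tomographic projections}

For $g\in L^1(\RR^d)$ and $u\in\Sph^{d-1}$, let $(\calP_ug)(t)=\int_{u^\perp}g(tu+y)\,dy$. By Fubini's theorem, for Borel $E\subset\RR$,
\begin{align}
\label{eq:fubini}
\int_E(\calP_ug)(t)\,dt=\int_{\{x\,:\,\langle x,u\rangle\in E\}}g(x)\,dx.
\end{align}
Projection onto a subspace of higher dimension is likewise defined by integrating over its orthogonal complement.

\subsubsection{Young's inequality}

We need only the basic form of Young's inequality \cite[Theorem 8.7]{folland}, which is Minkowski's inequality for a superposition of translates:
\begin{align}
\label{eq:young}
\|g\ast k\|_{L^p}\le\|g\|_{L^1}\|k\|_{L^p},\qquad 1\le p\le\infty.
\end{align}

\subsection{Outline of the remainder of the paper}

\begin{enumerate}
\item Section \ref{section:preliminaries} recalls the definitions needed to state the theorem.
\item Section \ref{section:properties} proves the theorem and its extension to tomographic projections, and then improves the constant in special cases.
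\item Section \ref{section:details} checks that two ways of defining one of the mixed norms agree.
\item Section \ref{section:conclusion} gives a summary and a remaining question.
\end{enumerate}

\section{Background}
\label{section:preliminaries}

The objects in this section, and their names, are taken from \cite{leeb2025sliced}.

\subsection{Deformations and displacement}

Let $A,B\subset\RR^d$ be non-empty, bounded and open, and let $\Phi:B\to A$ be a $C^1$ bijection. Its inverse $\Psi$ is Borel, because $\Phi$ maps open sets to $\sigma$-compact sets. The \emph{deformation} of $f\in L^1(A)$ is the function $f_\Phi=(f\circ\Phi)\,|\det\nabla\Phi|$ on $B$, extended by zero. The change of variables formula for injective differentiable maps \cite[Theorem 7.26]{rudin}, which allows the Jacobian to vanish, gives
\begin{align}
\label{eq:push}
\int_Ef_\Phi(y)\,dy=\int_{\{x\in A\,:\,\Psi(x)\in E\}}f(x)\,dx
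\end{align}
for Borel $E\subset\RR^d$.

The displacement along $u\in\Sph^{d-1}$ is
\begin{align}
\varepsilon(\Phi,u)=\sup_{y\in B}|\langle y-\Phi(y),u\rangle|=\sup_{x\in A}|\langle\Psi(x)-x,u\rangle|.
\end{align}
The \emph{maximum} and \emph{mean displacements} are
\begin{align}
\varepsilon_\infty(\Phi)=\sup_{u\in\Sph^{d-1}}\varepsilon(\Phi,u)=\sup_{y\in B}|y-\Phi(y)|,
\qquad
\varepsilon_{\eta,p}(\Phi)=\left(\int\varepsilon(\Phi,u)^p\,d\eta(u)\right)^{1/p}.
\end{align}

\subsection{Mean mixed norms}

The size of $f$ is measured by
\begin{align}
\|f\|_{M_\eta^p}=\left(\int\|\calP_u(|f|)\|_{L^p}^p\,d\eta(u)\right)^{1/p},
\qquad
\|f\|_{M^{p,\infty}}=\sup_{u\in\Sph^{d-1}}\|\calP_u(|f|)\|_{L^p}.
\end{align}
The second norm is written in \cite{leeb2025sliced} as an essential supremum over the sphere. The value is the same; see Lemma \ref{lem:esssup}.

\subsection{Cram\'er and sliced Cram\'er metrics}

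For $g\in L^1(\RR)$, let $(\calV g)(t)=\int_{-\infty}^tg(s)\,ds$. For compactly supported integrable functions with equal integrals, the \emph{Cram\'er distance} on $\RR$ and the \emph{sliced Cram\'er distance} on $\RR^d$ are
\begin{align}
\cdist_p(f,g)=\|\calV f-\calV g\|_{L^p},
\qquad
\SC_{\eta,p}(f,g)=\left(\int\cdist_p(\calP_uf,\calP_ug)^p\,d\eta(u)\right)^{1/p}.
\end{align}
The difference $\calV f-\calV g$ vanishes outside any interval containing both supports, so its norm may be taken over such an interval or over $\RR$.

\section{Properties of sliced Cram\'er metrics}
\label{section:properties}

Section \ref{section:general} proves the general bounds. Section \ref{section:sharper} shows that the same proof gives more under a sign or monotonicity assumption.

\subsection{Growth under deformations}
\label{section:general}

The next two statements are Theorem 3.1 and Corollary 3.2 of \cite{leeb2025sliced}. We state them for $f\in L^1(A)$, allowing the mixed norms to be infinite. Since $A$ is bounded, this includes every $f\in L^p(A)$.

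\begin{thm}[Leeb]
\label{thm:main}
Let $\Phi:B\to A$ be a $C^1$ bijection between non-empty, bounded, open subsets of $\RR^d$, and let $f\in L^1(A)$. For every $1\le p\le\infty$ and every probability measure $\eta$ on $\Sph^{d-1}$,
\begin{align}
\label{eq:main1}
\SC_{\eta,p}(f,f_\Phi)&\le2^{(p-1)/p}\cdot\|f\|_{M_\eta^p}\cdot\varepsilon_\infty(\Phi),\\
\label{eq:main2}
\SC_{\eta,p}(f,f_\Phi)&\le2^{(p-1)/p}\cdot\|f\|_{M^{p,\infty}}\cdot\varepsilon_{\eta,p}(\Phi),\\
\label{eq:main3}
\SC_{\eta,p}(f,f_\Phi)&\le\|f\|_{L^1}\cdot\varepsilon_{\eta,1}(\Phi)^{1/p}.
\end{align}
\end{thm}

\begin{cor}[Leeb]
\label{cor:projections}
Let $\Phi$ and $f$ be as in Theorem \ref{thm:main}, but on $\RR^D$, and let $\calQ$ be the tomographic projection onto a subspace of dimension $d\le D$. For every $1\le p\le\infty$ and every probability measure $\eta$ on $\Sph^{d-1}$,
\begin{align}
\label{eq:proj}
\SC_{\eta,p}(\calQ f,\calQ f_\Phi)\le
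\min\left\{2^{(p-1)/p}\cdot\|\calQ(|f|)\|_{M_\eta^p}\cdot\varepsilon_\infty(\Phi),\ \|f\|_{L^1}\cdot\varepsilon_\infty(\Phi)^{1/p}\right\}.
\end{align}
\end{cor}

As in \cite{leeb2025sliced}, these results come from averaging the following estimate for one direction. The simplification lies in the proof of that estimate.

\begin{lem}
\label{lem:slice}
Under the hypotheses of Theorem \ref{thm:main}, for every $u\in\Sph^{d-1}$,
\begin{align}
\label{eq:slice1}
\cdist_p(\calP_uf,\calP_uf_\Phi)&\le2^{(p-1)/p}\cdot\|\calP_u(|f|)\|_{L^p}\cdot\varepsilon(\Phi,u),\\
\label{eq:slice2}
\cdist_p(\calP_uf,\calP_uf_\Phi)&\le\|f\|_{L^1}\cdot\varepsilon(\Phi,u)^{1/p}.
\end{align}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:projections}]
Take the $L^p(\eta)$ norm in $u$ (the supremum, if $p=\infty$) of each inequality in the lemma. From \eqref{eq:slice1} we get \eqref{eq:main1} by using $\varepsilon(\Phi,u)\le\varepsilon_\infty(\Phi)$, and \eqref{eq:main2} by using $\|\calP_u(|f|)\|_{L^p}\le\|f\|_{M^{p,\infty}}$. From \eqref{eq:slice2} we get \eqref{eq:main3}. For the corollary, apply the lemma in $\RR^D$ to the unit vectors $u$ of the subspace, for which $\calP_u\calQ=\calP_u$ by Fubini's theorem. Then use $\varepsilon(\Phi,u)\le\varepsilon_\infty(\Phi)$ and average.
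\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slice}]
Let $\varepsilon=\varepsilon(\Phi,u)$. For $x\in A$, denote the initial and final positions along $u$ by $a(x)=\langle x,u\rangle$ and $b(x)=\langle\Psi(x),u\rangle$, so that $|a-b|\le\varepsilon$. Split $h=\calP_u(|f|)$ by the direction of motion:
\begin{align}
h=h_++h_-,\qquad h_+=\calP_u\big(|f|\one_{\{a<b\}}\big),\qquad h_-=\calP_u\big(|f|\one_{\{b\le a\}}\big).
\end{align}

\paragraph{Step 1.}
By \eqref{eq:fubini} and \eqref{eq:push},
\begin{align}
\label{eq:crossing}
(\calV\calP_uf-\calV\calP_uf_\Phi)(t)
=\int_{\{a\le t\}}f-\int_{\{b\le t\}}f
=\underbrace{\int_{\{a\le t<b\}}f}_{F_+(t)}\;-\;\underbrace{\int_{\{b\le t<a\}}f}_{F_-(t)}.
\end{align}
If $a\le t<b$, then $a<b$ and $a\in[t-\varepsilon,t]$. If $b\le t<a$, then $b\le a$ and $a\in[t,t+\varepsilon]$. Hence, by \eqref{eq:fubini},
\begin{align}
\label{eq:convolutions}
|F_+(t)|\le\int_{t-\varepsilon}^th_+=(h_+\ast\one_{[0,\varepsilon]})(t),
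\qquad
|F_-(t)|\le\int_t^{t+\varepsilon}h_-=(h_-\ast\one_{[-\varepsilon,0]})(t).
\end{align}

\paragraph{Step 2.}
Apply \eqref{eq:young} to these two convolutions. Placing the $L^1$ norm on $h_\pm$ gives
\begin{align}
\|F_+-F_-\|_{L^p}\le\varepsilon^{1/p}\big(\|h_+\|_{L^1}+\|h_-\|_{L^1}\big)=\varepsilon^{1/p}\|f\|_{L^1},
\end{align}
which is \eqref{eq:slice2}. Placing it on the indicators gives
\begin{align}
\|F_+-F_-\|_{L^p}\le\varepsilon\big(\|h_+\|_{L^p}+\|h_-\|_{L^p}\big)\le2^{(p-1)/p}\,\varepsilon\,\|h\|_{L^p},
\end{align}
which is \eqref{eq:slice1}. The last inequality holds for $p=\infty$ because $0\le h_\pm\le h$. For $p<\infty$ it follows from convexity and $h_+^p+h_-^p\le h^p$:
\[
\big(\|h_+\|_{L^p}+\|h_-\|_{L^p}\big)^p\le2^{p-1}\int(h_+^p+h_-^p)\le2^{p-1}\int h^p.\qedhere
\]
\end{proof}

\begin{rmk}
Replacing both $h_+$ and $h_-$ by $h$ in \eqref{eq:convolutions} would give the constant $2$ in \eqref{eq:slice1}. The splitting records that each piece of mass moves in only one direction, and this is what produces the constant $2^{(p-1)/p}$.
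\end{rmk}

\subsection{Sharper bounds in special cases}
\label{section:sharper}

The factor $2^{(p-1)/p}$ allows for the two terms of \eqref{eq:crossing} to reinforce each other. In two common situations they cannot.

\begin{thm}
\label{thm:sharper}
The factor $2^{(p-1)/p}$ may be replaced by $1$ in \eqref{eq:main1}, \eqref{eq:main2}, \eqref{eq:proj} and \eqref{eq:slice1} under either of the following conditions:
\begin{enumerate}
\item $f\ge0$;
\item $\langle x,u\rangle<\langle y,u\rangle$ implies $\langle\Psi(x),u\rangle\le\langle\Psi(y),u\rangle$, for all $x,y\in A$ and all unit vectors $u$.
\end{enumerate}
\end{thm}

\begin{rmk}
The second condition holds for increasing maps of an interval, translations, and dilations. It thus recovers the bounds for the first two classes in \cite[Section 3.2]{leeb2025sliced}. For $f$ supported in the unit ball and the dilation $f_\Phi(x)=\alpha^df(\alpha x)$, $\alpha>1$, it gives $\SC_{\eta,p}(f,f_\Phi)\le\|f\|_{M_\eta^p}\cdot(\alpha-1)/\alpha$. The corresponding factor in \cite{leeb2025sliced} is $(\alpha-1)/\alpha^{(p-1)/p}$.
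\end{rmk}

\begin{rmk}
The constant $1$ cannot be lowered for any $p$. Take $d=1$, $f=\one_{(0,1)}$ and $\Psi(x)=x+\varepsilon$ with $0<\varepsilon<1$, so that both conditions hold. Then $\calV f-\calV f_\Phi=\varepsilon$ on $[\varepsilon,1]$, and hence $\cdist_p(f,f_\Phi)\ge(1-\varepsilon)^{1/p}\,\varepsilon\,\|f\|_{L^p}$. Now let $\varepsilon\to0$.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:sharper}]
We keep the notation from the proof of Lemma \ref{lem:slice}. Under the first condition, $F_+$ and $F_-$ are both non-negative. Under the second, at least one of them vanishes at each $t$, since $a(x)\le t<b(x)$ and $b(y)\le t<a(y)$ would give $a(x)<a(y)$ and $b(x)>b(y)$. In either case $|F_+-F_-|\le\max\{|F_+|,|F_-|\}$. For $p=\infty$, this is at most $\varepsilon\|h\|_{L^\infty}$ by \eqref{eq:convolutions}. For $p<\infty$, \eqref{eq:convolutions} and \eqref{eq:young} give
\begin{align}
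\|F_+-F_-\|_{L^p}^p\le\|F_+\|_{L^p}^p+\|F_-\|_{L^p}^p\le\varepsilon^p\int(h_+^p+h_-^p)\le\varepsilon^p\|h\|_{L^p}^p.
\end{align}
Thus \eqref{eq:slice1} holds with constant $1$, and the other bounds follow by averaging as before.
\end{proof}

\section{Additional proof details}
\label{section:details}

The following routine fact serves only to match our definition of $\|f\|_{M^{p,\infty}}$ with that of \cite{leeb2025sliced}, where it is implicit in the averaging over directions.

\begin{lem}
\label{lem:esssup}
Let $g\in L^1(\RR^d)$ and $1\le p\le\infty$. If $\|\calP_ug\|_{L^p}\le M$ for almost every $u$ with respect to the uniform measure on $\Sph^{d-1}$, then the same bound holds for every $u$.
\end{lem}

\begin{proof}
Given $u$, choose directions $u_n\to u$ for which the bound holds, and orthogonal matrices $O_n\to I$ with $O_nu=u_n$. Since compactly supported continuous functions are dense in $L^1$, we have $g\circ O_n\to g$ in $L^1$. Hence $\calP_{u_n}g=\calP_u(g\circ O_n)\to\calP_ug$ in $L^1$, and almost everywhere along a subsequence. The bound passes to the limit, by Fatou's lemma if $p<\infty$ and directly if $p=\infty$.
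\end{proof}

\section{Conclusion}
\label{section:conclusion}

All three deformation bounds of \cite[Theorem 3.1]{leeb2025sliced} follow from the pointwise estimate \eqref{eq:convolutions} and Young's inequality. For non-negative functions, and in particular for probability densities, the same estimate gives the linear bounds with the optimal constant $1$.

For signed functions, the constant $2^{(p-1)/p}$ is optimal at $p=1$ by the translation example above, and at $p=\infty$ by an example in \cite[Section 3.2]{leeb2025sliced}. We have not determined the best constant for signed functions when $1<p<\infty$.

\end{document}
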